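# Exact Convergence Rates of Least Squares Estimation for the Spatial Autoregression Model on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares estimation makes the spatial autoregression (SAR) model tractable on large networks, and it underlies the distributed algorithm of Ren et al. (2024). Its theory uses a spectral condition that rules out very popular nodes. We ask how accurate the estimator is without that condition. For networks with bounded average degree and maximum degree $o(N)$, we show that the parameter is automatically identified, and we express the exact convergence rate through an explicit network index. The worst rate is $N^{-1/3}$, although $N^{-1/2}$ is always attainable. More generally, if the out-degrees have a bounded $q$th moment, $1\le q\le2$, the sharp rate is $N^{-q/(q+2)}$, and no moment condition on the in-degrees is needed. The one-step and two-step distributed estimators inherit these rates. Finally, capping one weight per node restores root-$N$ consistency on all these networks and, under normal errors, gives valid confidence intervals.

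## 1. INTRODUCTION

Let $N$ nodes be linked by an adjacency matrix $A=(a_{ij})$, in which $a_{ij}=1$ if $i$ follows $j$, $a_{ij}=0$ otherwise, and $a_{ii}=0$. Node $i$ has out-degree $n_i=\sum_ja_{ij}$ and in-degree $\nu_i=\sum_ja_{ji}$. Given responses $y\in\mathbb R^N$ and covariates $X\in\mathbb R^{N\times p}$, the SAR model is
$$
y=\rho_0Wy+X\beta_0+\mathcal E. \tag{1.1}
$$
Here $\mathcal E=(\varepsilon_1,\dots,\varepsilon_N)^\top$ is the noise, and $W=(w_{ij})$ has entries $a_{ij}/n_i$, with a zero row when $n_i=0$.

Quasi-maximum likelihood estimation (Lee, 2004) is expensive for large $N$. Huang et al. (2019) and Zhu et al. (2020) therefore introduced a least squares estimator (LSE), related to the pseudo-likelihood of Besag (1975), that uses only first- and second-order friends. Ren et al. (2024) built a distributed algorithm on it and proved that the algorithm matches the global LSE.

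Their theory assumes $\lambda_{\max}(W+W^\top)=O(\log N)$. A node with $\nu$ followers of bounded out-degree makes this eigenvalue at least of order $\sqrt\nu$, so only $\nu=O(\log^2N)$ is covered. Yet their power-law simulation, which is designed to represent superstars, has in-degrees of order $\sqrt N$. This raises a question: **on which sparse networks does the LSE work, and how fast does it converge?**

Popular nodes have been studied for other procedures. Pesaran and Yang (2021) and Lee, Yang and Yu (2023) treat moment and likelihood estimators when some column sums of $W$ diverge at restricted rates. Olejnik and Olejnik (2020) replace bounded column sums by a bounded spectral norm. Jiang et al. (2025) and Li and Lunde (2026) prove limit theorems for SAR responses on networks with hubs. The score matching estimator of Liang and Zou (2023) resembles the LSE, but is analyzed under bounded column sum norms. Hayes and Levin (2024) obtain slow rates when degrees grow and the data lose information. To our knowledge, the rate of the LSE on a general sparse network has not been determined.

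There are two difficulties. First, the singular values of $I-\rho_0W$ may approach both zero and infinity, so the usual identification arguments fail. We replace them with an $\ell_1$ argument on nodes of small degree. Second, the scaling built into the LSE neutralizes some popular nodes but not others. We show that in-degree alone does no harm. The damage comes from popular nodes that share followers of large out-degree. One such community, holding a vanishing fraction of the nodes, can slow the LSE to $N^{-1/3}$.

Section 2 gives the exact rate and its worst case. Section 3 treats the distributed estimators, the repair and inference. Section 4 concludes, and the Appendix contains all proofs.

## 2. LEAST SQUARES ESTIMATION ON SPARSE NETWORKS

### 2.1 The Objective Function and a Network Index

Write $\theta=(t,b^\top)^\top$ for a candidate value of $\theta_0=(\rho_0,\beta_0^\top)^\top$. Define
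$$
c_i=\sum_kw_{ki},\qquad d_i=\sum_kw_{ki}^2,\qquad \Delta=\operatorname{diag}(d_i),
$$
and let $S(t)=I-tW$ and $D(t)=\operatorname{diag}\{D_i(t)\}=(I+t^2\Delta)^{-1}$. We study a global minimizer $\hat\theta=(\hat\rho,\hat\beta^\top)^\top$ of
$$
Q(\theta)=\sum_i\omega_iF_i(\theta)^2,\qquad F(\theta)=D(t)S(t)^\top\{S(t)y-Xb\}. \tag{2.1}
$$
The LSE has $\omega_i\equiv1$. We allow weights $\Omega=\operatorname{diag}(\omega_i)$ so that one analysis also covers the repair. The index that governs the rate is
$$
r_N=\frac1{\sqrt N}+\mathbb 1(\rho_0\ne0)\,\frac{\|Wg\|}{N},\qquad g_i=\frac{\omega_ic_i}{(1+d_i)^2}. \tag{2.2}
$$
The norm $\|Wg\|$ can be computed in time linear in the number of edges.

We omit the argument $t$ when $t=\rho_0$, and a dot denotes differentiation in $t$. Put $u=F(\theta_0)=DS^\top\mathcal E$ and $\delta=\theta-\theta_0$. Substituting (1.1) into (2.1) gives the exact identity $F(\theta)=u-J(t)\delta$. The $i$th row of $J(t)$ is $J_i(t)=D_i(t)(\xi_i+t\zeta_i)$, where
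$$
\begin{aligned}
\xi_i&=\big((Wy)_i+D_i\{\rho_0d_i\varepsilon_i+(W^\top\mathcal E)_i\},\ X_i^\top\big),\\
\zeta_i&=\big(d_iu_i-(W^\top Wy)_i,\ -(W^\top X)_{i\cdot}\big).
\end{aligned}\tag{2.3}
$$
With $\Gamma(t)=J(t)^\top\Omega J(t)$ and $\Psi(t)=J(t)^\top\Omega u$, it follows that
$$
Q(\theta)-Q(\theta_0)=\delta^\top\Gamma(t)\delta-2\delta^\top\Psi(t). \tag{2.4}
$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_4$ for the $L^4$ norm of a random vector. The rows of a matrix $M$ indexed by $\mathcal I$ form $M_{\mathcal I}$, and $e_1$ is the first unit vector of $\mathbb R^{p+1}$. Constants $C$ do not depend on $N$. Finally, $Z_N\asymp_pr_N$ means that both $Z_N/r_N$ and $r_N/Z_N$ are $O_p(1)$.

### 2.2 Theoretical Properties

The network and covariates are nonrandom. We use five conditions.

- **(C1) (Noise)** The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.
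- **(C2) (Covariates)** The dimension $p\ge0$ is fixed, $\max_i\|X_i\|\le C$, and $\lambda_{\min}(X^\top X)\gtrsim N$ if $p\ge1$.
- **(C3) (Sparsity)** We have $\sum_in_i=O(N)$ and $\max_i(n_i+\nu_i)=o(N)$. The number $N_1$ of nodes that follow someone satisfies $N_1\gtrsim N$.
- **(C4) (Parameter)** The value $\theta_0$ is fixed, and $Q$ is minimized over $[-\bar\rho,\bar\rho]\times\mathbb R^p$, where $|\rho_0|<\bar\rho<1$.
- **(C5) (Weights)** The weights are nonrandom and $(1+c_i)^{-1}\lesssim\omega_i\le1$.

Condition (C3) involves no connectivity, stationary distribution or eigenvalue. Its maximum degree bound excludes cases such as a single star, where $Wy$ is constant over the followers and so is confounded with an intercept. Unlike Ren et al. (2024), we require a bounded average degree. On the other hand, we allow $\beta_0=0$ and assume no identification condition, because identification can be proved.

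**Proposition 1 (Automatic Identification).** *Assume (C1)–(C4). There is a constant $L_0$ such that $\mathcal I=\{i:n_i+\nu_i\le L_0\}$ satisfies*
$$
N\Big/\inf_{|t|\le\bar\rho}\lambda_{\min}\{J_{\mathcal I}(t)^\top J_{\mathcal I}(t)\}=O_p(1).
$$

Appendix A.2 gives the proof. Thus the nodes of small degree always supply curvature of order $N$. The next theorem measures the noise that the other nodes add.

**Theorem 1 (Exact Rate).** *Assume (C1)–(C5).*

*(a) We have $\hat\theta-\theta_0=\Gamma^{-1}\Psi+o_p(r_N)=O_p(r_N)$.*

*(b) If $X$ contains an intercept, then $\|\hat\theta-\theta_0\|\asymp_pr_N$.*

See Appendix A.3 for the proof. In particular, with an intercept and $\rho_0\neq0$, the LSE is root-$N$ consistent **if and only if**
$$
\sum_k\Big\{\sum_iw_{ki}\frac{c_i}{(1+d_i)^2}\Big\}^2=O(N).
$$
To interpret this, note that the sensitivity of $F_i$ to $\theta$ grows with $c_i$, whereas $D_i$ shrinks $F_i$ according to $d_i$. These two sums are comparable when the followers of $i$ follow few others. They separate when those followers have large out-degrees.

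### 2.3 The Worst Sparse Networks

**Example 1 (Fan Community).** Let $m=\lfloor N^{1/(q+2)}\rfloor$. Node 1 follows nobody. There are $m$ stars, each following only node 1, and $m^2$ fans, each following exactly the $m$ stars. The remaining nodes form a directed cycle. For $q\ge1$, this network satisfies (C3) and $\sum_in_i^q\le2N$.

**Theorem 2 (Sharp Worst-Case Rate).** *Assume (C1)–(C5).*

*(a) If $\sum_in_i^q=O(N)$ for some $q\in[1,2]$, then $r_N=O(N^{-q/(q+2)})$. In particular, $\hat\theta-\theta_0=O_p(N^{-1/3})$ always holds.*

*(b) Let $1\le q<2$, $\rho_0\ne0$ and $\omega_i\equiv1$, and let the noise law have no atoms. In Example 1, for any covariates satisfying (C2),*
$$
|\hat\rho-\rho_0|\asymp_pN^{-q/(q+2)}.
$$

The proof is in Appendix A.4. A bounded second moment of the out-degrees therefore guarantees the root-$N$ rate, and no lower moment does. In the power-law design of Ren et al. (2024), followers are drawn uniformly, so the out-degrees have a bounded second moment. That design falls on the favorable side of the threshold.

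**Remark 1.** The slow rate also occurs on connected undirected networks. Superimpose on an undirected $N$-cycle a complete bipartite graph with sides $m=\lfloor N^{1/3}\rfloor$ and $m^2$. Nodes on the smaller side have $d_i\le3$ and $c_i\ge m^2/(m+2)$. For the LSE with $\rho_0\ne0$, this gives $\|Wg\|\gtrsim m^2$ and $r_N\asymp N^{-1/3}$.

Without sparsity, the same mechanism can destroy consistency.

**Proposition 2 (Inconsistency without Sparsity).** *Let $p=0$, $0<|\rho_0|<\bar\rho$ and $\mathcal E\sim N(0,I)$. Take two disjoint communities, each with $m$ stars who follow nobody and $Lm$ fans who follow all $m$ stars. If $L\to\infty$ and $L/m\to0$, the maximum likelihood estimator is consistent, but the LSE satisfies $\liminf P(|\hat\rho|<|\rho_0|/2)>0$.*

This is proved in Appendix A.5.

## 3. DISTRIBUTED ESTIMATION AND STATISTICAL INFERENCE

### 3.1 Rates of the One-Step and Two-Step Estimators

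Assign the nodes to $K$ workers uniformly at random, independently of each other and of the data. Let $\mathcal S_k$ be the nodes of worker $k$, and let $\hat\theta_k$ minimize $Q_k=\sum_{i\in\mathcal S_k}\omega_iF_i^2$. For $\omega_i\equiv1$, the one-step and two-step estimators of Ren et al. (2024) can be written as
$$
\hat\theta^w=\Big\{\sum_k\nabla^2Q_k(\hat\theta_k)\Big\}^{-1}\sum_k\nabla^2Q_k(\hat\theta_k)\hat\theta_k,\qquad
\hat\theta^{(2)}=\hat\theta^w-\{\nabla^2Q(\hat\theta^w)\}^{-1}\nabla Q(\hat\theta^w).
$$

**Theorem 3 (Distributed Estimators).** *Assume (C1)–(C5), $\rho_0\ne0$ and $K=O(N^\alpha)$. Then $\hat\theta^w-\hat\theta=o_p(r_N)$ if $\alpha<1/6$, and $\hat\theta^{(2)}-\hat\theta=o_p(r_N)$ if $\alpha<3/8$.*

Appendix A.6 contains the proof. The algorithm still reproduces the global LSE, so it also reproduces the slow rates of Theorem 2. A remedy has to change the objective function.

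### 3.2 Capped Weights and Feasible Inference

Fix any $M>0$ and take
$$
\omega_i=\min(1,M/c_i), \tag{3.1}
$$
with $\omega_i=1$ if $c_i=0$. A worker needs only one more local number, $c_i$, for each node. The estimator is unchanged on networks whose column sums are at most $M$.

Under (3.1) we have $g_i\le M$, so $r_N\le(1+M)N^{-1/2}$ **on every network satisfying (C3)**. This is the parametric rate, since the Gaussian Fisher information is $O(N)$.

For inference, let $\hat J=-\partial F(\hat\theta)/\partial\theta^\top$ and $\hat\sigma^2=N^{-1}\|S(\hat\rho)y-X\hat\beta\|^2$. Define
$$
\begin{aligned}
\hat\Gamma&=\hat J^\top\Omega\hat J,\qquad \hat V=S(\hat\rho)D(\hat\rho)\Omega\hat J,\\
P(t)&=\Omega D(t)^3\{(I-t^2\Delta)(W+W^\top)-2t(W^\top W-\Delta)\},\\
\hat\Sigma&=\hat\sigma^2\hat V^\top\hat V+\hat\sigma^4\operatorname{tr}\{P(\hat\rho)^2\}e_1e_1^\top.
\end{aligned}
$$
Following an idea of Huang et al. (2019) and Ren et al. (2024), $\hat\Sigma$ uses quadratic forms in $y$ to avoid inverting $S$.

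**Theorem 4 (Studentized Normality).** *Assume (C1)–(C5), normal noise and $r_N=O(N^{-1/2})$. For every fixed $x\ne0$,*
$$
\frac{x^\top(\hat\theta-\theta_0)}{(x^\top\hat\Gamma^{-1}\hat\Sigma\hat\Gamma^{-1}x)^{1/2}}\to_dN(0,1).
$$

The proof is in Appendix A.7. The theorem covers the capped estimator on every network in (C3), and the original LSE whenever $\sum_in_i^2=O(N)$. It does not require $\hat\Gamma/N$ or $\hat\Sigma/N$ to have a nonrandom limit.

## 4. CONCLUSION

On sparse networks, the accuracy of the LSE is determined by the index (2.2). Its rate ranges from $N^{-1/2}$ to $N^{-1/3}$, and the threshold for a guaranteed root-$N$ rate is the second moment of the out-degrees. The distributed estimators share this behavior, and the weights (3.1) remove the loss in rate.

Three questions remain. First, we have not determined the rate for slowly growing average degree. Second, Theorem 3 excludes $\rho_0=0$ and allows fewer workers than Ren et al. (2024) obtain under their spectral condition. We do not claim that its exponents are sharp. Third, Theorem 4 assumes normal noise and does not address the cost of communicating $\hat\Sigma$.

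## APPENDIX

Bounding a centered score and a random curvature separately is a familiar strategy for pseudo-likelihood (Chatterjee, 2007). Here both steps must be done without a bounded spectral norm.

### A.1 Preliminary Bounds

The definitions and the Cauchy–Schwarz inequality give
$$
d_i\le c_i\le\nu_i,\qquad c_i^2\le\nu_id_i,\qquad \sum_ic_i=N_1,\qquad \|W\|^2\le\max_ic_i=o(N).
$$
Put $\ell_i=(1+c_i)/(1+d_i)\ge1$. Then $\sum_i\ell_i^2\le2\sum_i(1+\nu_i)=O(N)$.

**Lemma 1.** *Let $1\le q\le2$ and $\kappa=(\sum_kn_k^q)^{1/(q+2)}$. Then $c_i\le\kappa(1+d_i)$ for all $i$, and $\|Wg\|\le\kappa^2$.*

*Proof.* The sum $c_i$ adds $n_k^{-1}$ over the followers $k$ of $i$. Use $n_k^{-1}\le\kappa n_k^{-2}$ when $n_k\le\kappa$, and $n_k^{-1}\le n_k^q\kappa^{-q-1}$ otherwise. This gives the first claim.

Hölder's inequality gives $c_i^{q+1}\le d_i^q\sum_{k:a_{ki}=1}n_k^{q-1}$. Summing over $i$ yields $\sum_ic_i^{q+1}(1+d_i)^{-q}\le\kappa^{q+2}$. By Jensen's inequality and the first claim,
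$$
\|Wg\|^2\le\sum_ic_ig_i^2\le\sum_i\frac{c_i^3}{(1+d_i)^4}\le\kappa^{2-q}\sum_i\frac{c_i^{q+1}}{(1+d_i)^{q}}\le\kappa^4.\qquad\square
$$

Taking $q=1$ shows that $r_N=O(N^{-1/3})$ and $\max_ig_i=O(N^{1/3})$. If $\rho_0\ne0$, it also gives $\|WD\|^2\le\max_iD_ic_i=O(N^{1/3})$, so $\|SD\|=O(N^{1/6})$.

**Row moments.** The absolute row sums of $S^{-1}$ are at most $(1-\bar\rho)^{-1}$, so $|y_i|_4\le C$. Also $|(W^\top\mathcal E)_i|_4\le C\sqrt{d_i}$. Hence
$$
|u_i|_4\le C,\qquad|\xi_i|_4\le C(1+\sqrt{d_i}),\qquad|\zeta_i|_4\le Cc_i.
$$
Direct differentiation gives
$$
|\dot D_i(t)|\le\min(\sqrt{d_i},|t|^{-1}),\qquad |\partial_t\{tD_i(t)\}|\le D_i(t)\le\min\{1,(2|t|\sqrt{d_i})^{-1}\}.
$$
Thus $|J_i(t)|_4\le C(1+\sqrt{\nu_i})$ and $|\dot J_i(t)|_4\le C\min\{1+c_i,(1+\sqrt{\nu_i})/|t|\}$. Since $\sum_ic_i^2=o(N^2)$, there is a sequence $\tau_N\to0$ with
$$
\sum_i|J_i(t)|_4^2\le CN,\qquad h(t):=\Big\{\sum_i|\dot J_i(t)|_4^2\Big\}^{1/2}\le C\min\Big(\tau_NN,\frac{\sqrt N}{|t|}\Big). \tag{A.1}
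$$
In particular $\int_{-\bar\rho}^{\bar\rho}h=O(\sqrt N\log N)$.

If $\rho_0\neq0$, then $D_i(t)$ and its first three derivatives are $O\{(1+d_i)^{-1}\}$ on $|\rho_0|/2\le|t|\le\bar\rho$. Taking the supremum over this range,
$$
\big|\sup_t\|\partial_t^jJ_i(t)\|\big|_4\le C\ell_i,\qquad 0\le j\le3. \tag{A.2}
$$

**The score.** Only the first column of $J(t)$ is random. By (2.3), it equals $Z(t)\mathcal E$ plus a constant vector, where
$$
\begin{aligned}
Z(t)&=D(t)DH(t)S^{-1},\\
H(t)&=(I-t\rho_0\Delta)(W+W^\top)-(t+\rho_0)(W^\top W-\Delta).
\end{aligned} \tag{A.3}
$$
The diagonal of $H(t)$ is zero, so $\operatorname{tr}\{SD\Omega Z(t)\}=0$. Hence $E\Psi(t)=E\dot\Psi(t)=0$ for every $t$.

Under (C1), the variance formula for linear-quadratic forms gives
$$
\operatorname{var}(\mathcal E^\top f)\le CE\|f\|^2\quad\text{for every vector $f$ affine in $\mathcal E$.} \tag{A.4}
$$
Put $V=SD\Omega J$, so that $\Psi=V^\top\mathcal E$.

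**Lemma 2.** *For any nonrandom weights in $[0,1]$:*

*(i) $E\|V\|_F^2=O(N^2r_N^2)$ and $\Psi=O_p(Nr_N)$;*

*(ii) $\sup_t\|\Psi(t)-\Psi\|/(|t-\rho_0|+N^{-1/2})=o_p(N)$.*

*Proof.* (i) If $\rho_0=0$, then $V=\Omega J$ and (A.1) applies. Otherwise $D_i\omega_i\ell_i\le C(1+g_i)$. By (A.2) and Minkowski's inequality, row $k$ of $V$ satisfies
$$
|V_k|_4\le C\mu_k,\qquad \mu=(I+W)(\mathbf 1+g). \tag{A.5}
$$
Since $g_i\le\ell_i$, we have $\|\mu\|=O(Nr_N)$. We also note that $\max_k\mu_k=O(N^{1/3})$. Now apply (A.4).

(ii) By (A.4), $E\|\dot\Psi(s)\|^2\le C\|SD\|^2h(s)^2$. The expected supremum is therefore at most
$$
C\|SD\|\int_{-\bar\rho}^{\bar\rho}\frac{h(s)\,ds}{|s-\rho_0|+N^{-1/2}}.
$$
If $\rho_0\ne0$, splitting at $|s|=|\rho_0|/2$ bounds this by $O(N^{2/3}\log N)$. If $\rho_0=0$, then $SD=I$, and the substitution $s=x/\sqrt N$ gives the bound
$$
CN\int_0^\infty\frac{\min(\tau_N,x^{-1})}{1+x}\,dx=o(N).\qquad\square
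$$

### A.2 Proof of Proposition 1

By (C3), $|\mathcal I^c|\le CN/L_0$. We take $L_0$ large enough for Steps 1 and 2.

**Step 1: the covariate columns.** Let $x=Xb$ with $\|b\|=1$. Define $z$ to be $(I-tW_{\mathcal I\mathcal I})^{-1}x_{\mathcal I}$ on $\mathcal I$ and zero elsewhere. Then $\|z\|_\infty\le C$ uniformly in $t$ and $L_0$, and $S(t)z$ agrees with $x$ on $\mathcal I$. Therefore
$$
z^\top S(t)^\top x\ge\|x\|^2-C|\mathcal I^c|\gtrsim N.
$$
On $\mathcal I$ we have $D_i(t)\ge(1+L_0)^{-1}$. The Cauchy–Schwarz inequality now gives a constant $\gamma_0>0$ with
$$
\|\{D(t)S(t)^\top Xb\}_{\mathcal I}\|\ge\gamma_0\sqrt N\|b\|\quad\text{for all }t,b. \tag{A.6}
$$

**Step 2: the random column.** Let $\mathcal I_0=\{i\in\mathcal I:n_i\ge1,\ c_i\le1/\bar\rho\}$. At most $\bar\rho N_1$ nodes have $c_i>1/\bar\rho$, so
$$
|\mathcal I_0|\ge(1-\bar\rho)N_1-|\mathcal I^c|\gtrsim N.
$$
Fix $i\in\mathcal I_0$, and let $\mathcal N_i=\{j:a_{ij}+a_{ji}>0\}$. For a row vector $z$, put
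$$
\phi(z)=\sum_{j\in\mathcal N_i}|z_j|-\sum_{j\notin\mathcal N_i}|z_j|.
$$
This function is 1-Lipschitz in $\ell_1$.

Row $i$ of $W+W^\top$ is supported on $\mathcal N_i$ and sums to $1+c_i$. Row $i$ of $W^\top W-\Delta$ is nonnegative and sums to $c_i-d_i$. Hence
$$
\phi\{H_{i\cdot}(t)\}\ge(1-\bar\rho^2d_i)(1+c_i)-2\bar\rho(c_i-d_i)\ge1-\bar\rho.
$$
For the last inequality, the middle expression is affine in $d_i\in[0,c_i]$. Both endpoint values are at least $1-\bar\rho$ when $c_i\le1/\bar\rho$.

Now let $z=H_{i\cdot}(t)S^{-1}$, so that $H_{i\cdot}(t)=z-\rho_0zW$. Since $\|zW\|_1\le\|z\|_1$,
$$
\phi\{H_{i\cdot}(t)\}\le\phi(z)+\|z\|_1=2\sum_{j\in\mathcal N_i}|z_j|.
$$
As $D_i(t)D_i\ge1/4$ on $\mathcal I_0$, (A.3) yields
$$
\sum_{j\in\mathcal N_i}|Z_{ij}(t)|\ge(1-\bar\rho)/8. \tag{A.7}
$$

**Step 3: a test vector.** Fix $t$. Let $T_{ij}=\operatorname{sign}Z_{ij}(t)$ for $i\in\mathcal I_0$ and $j\in\mathcal N_i$, and let $T_{ij}=0$ otherwise. Bounding row and column sums gives $\|T\|^2\le L_0\max_j(n_j+\nu_j)=o(N)$. By (A.1) and (A.4),
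$$
(T\mathcal E)^\top J(t)=\sigma^2\operatorname{tr}\{T^\top Z(t)\}e_1^\top+o_p(N).
$$
By (A.7), the coefficient of $e_1^\top$ is at least $\gamma_1N$ for a constant $\gamma_1>0$.

The suprema over $t$ of $\|T\mathcal E\|$, $\|J_{\mathcal I}(t)\|_F$ and $\|\dot J_{\mathcal I}(t)\|_F$ are $O_p(\sqrt N)$, because degrees are bounded on $\mathcal I$. Work on the event that all three are at most $\Lambda\sqrt N$. The vector $T\mathcal E$ is supported on $\mathcal I$. So for every unit vector $v=(s,b^\top)^\top$, the last display and (A.6) give
$$
N^{-1/2}\|J_{\mathcal I}(t)v\|\ge\max\Big\{\frac{\gamma_1|s|-o_p(1)}{\Lambda},\ \gamma_0\|b\|-\Lambda|s|\Big\}.
$$
Outside an event of vanishing probability, this exceeds a constant $\gamma_2>0$ that depends on $\Lambda$ but not on $t$ or $v$. A finite grid of mesh $\gamma_2/(2\Lambda)$ extends the bound $\gamma_2/2$ to all $t$. Since $\Lambda$ can be arbitrarily large, the proposition follows. $\square$

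### A.3 Proof of Theorem 1

(a) Let $\lambda=\inf_t\lambda_{\min}\Gamma(t)$. The weights are bounded below on $\mathcal I$, so $N/\lambda=O_p(1)$. Put $\hat\delta=\hat\theta-\theta_0$. By (2.4) and Lemma 2,
$$
\lambda\|\hat\delta\|\le2\|\Psi(\hat\rho)\|\le O_p(Nr_N)+o_p(N)(\|\hat\delta\|+N^{-1/2}).
$$
Thus $\hat\delta=O_p(r_N)$.

For any fixed $C$, (A.1) gives $\int_{|s-\rho_0|\le Cr_N}h(s)\,ds=o(\sqrt N)$, whether or not $\rho_0=0$. Hence $\Gamma(t)=\Gamma+o_p(N)$ uniformly on that interval. With Lemma 2(ii), this shows that
$$
Q(\theta)-Q(\theta_0)=\delta^\top\Gamma\delta-2\delta^\top\Psi+o_p(Nr_N^2)
$$
uniformly over $\|\delta\|\le Cr_N$. Comparing $\hat\delta$ with $\delta^*=\Gamma^{-1}\Psi$ gives $(\hat\delta-\delta^*)^\top\Gamma(\hat\delta-\delta^*)=o_p(Nr_N^2)$, which proves (a).

(b) The column of $V$ belonging to the intercept is the nonrandom vector $v=SD^2\Omega(\mathbf 1-\rho_0c)$, where $c=(c_i)$. By (A.6),
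$$
\|v\|\ge N^{-1/2}\mathbf 1^\top v=N^{-1/2}\|\Omega^{1/2}DS^\top\mathbf 1\|^2\gtrsim\sqrt N.
$$
If $\rho_0\ne0$, then $v$ differs from $\rho_0^2WD^2\Omega c$ by $SD^2\Omega\mathbf 1-\rho_0D^2\Omega c$, which has norm $O(\sqrt N)$. Moreover $WD^2\Omega c\ge Wg$ entrywise. These bounds together give $\|v\|\gtrsim Nr_N$.

The entries of $v$ are $O(N^{1/3})=o(\|v\|)$. Lindeberg's theorem therefore gives $v^\top\mathcal E/\|v\|\to_dN(0,\sigma^2)$. Finally, $\|\Gamma^{-1}\Psi\|\ge|v^\top\mathcal E|/\|\Gamma\|$ and $\|\Gamma\|=O_p(N)$. Combined with (a), this proves (b). $\square$

### A.4 Proof of Theorem 2

Part (a) follows from Lemma 1 and Theorem 1.

For (b), every star has $c_i=m$ and $d_i=1$. Put $\gamma=(1+\rho_0^2)^{-1}$ and $U=m^{-1}\sum_{\text{fans}}\varepsilon_j$. Let $\bar z\in\mathbb R^{p+1}$ consist of the mean response of the stars, followed by the mean covariate vector of the fans. By (2.3), each star satisfies
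$$
u_i=\gamma(\varepsilon_i-\rho_0U),\qquad |J_i+\gamma\rho_0m\bar z^\top|_4\le C.
$$
The stars therefore contribute $\gamma^2\rho_0^2m^2U\bar z+O_p(m^{3/2})$ to $\Psi$. All other nodes have $g_i\le1$. Lemma 2(i), with zero weights on the stars, shows that they contribute $O_p(\sqrt N)$. This is $o_p(m^2)$ because $q<2$.

Let $\Gamma_0$ be the contribution of the cycle to $\Gamma$. By the last display and (A.2),
$$
\Gamma=\Gamma_0+\gamma^2\rho_0^2m^3\bar z\bar z^\top+O_p(m^2).
$$
For large $N$, the set $\mathcal I$ lies in the cycle. Hence both $\Gamma_0/N$ and its inverse are $O_p(1)$. Theorem 1 and the Sherman–Morrison formula give
$$
\frac N{m^2}(\hat\rho-\rho_0)=\gamma^2\rho_0^2\,U\,\frac{Ne_1^\top\Gamma_0^{-1}\bar z}{1+\gamma^2\rho_0^2m^3\bar z^\top\Gamma_0^{-1}\bar z}+o_p(1).
$$
Here $U\to_dN(0,\sigma^2)$, and the denominator is $O_p(1)$ because $m^3\le N$.

The numerator equals $N(\Gamma_0^{-1})_{11}(\rho_0\varepsilon_1+Y)$, where $Y$ is independent of $\varepsilon_1$. Its first factor is at least $N/\|\Gamma_0\|$. Its second factor is bounded away from zero in probability, since an atomless law satisfies $\sup_xP(|\varepsilon_1-x|\le\eta)\to0$ as $\eta\to0$. Thus $|\hat\rho-\rho_0|\asymp_pm^2/N$. $\square$

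### A.5 Proof of Proposition 2

In community $k$, let $\eta_k$ and $U_k$ be the standardized sums of the star errors and the fan errors. Then $\eta$ and $U$ are independent $N(0,I_2)$ vectors. Put $e(t)=U+(\rho_0-t)\sqrt L\,\eta$.

Since $\det S(t)=1$, maximum likelihood minimizes $\|e(t)\|^2$. The unconstrained minimizer has error $\eta^\top U/(\sqrt L\|\eta\|^2)=o_p(1)$, which proves consistency.

In each of the four groups of nodes, decompose $F$ into its group mean and the deviations from that mean. This gives
$$
Q(t)=C_N+\|e(t)\|^2+(1+t^2L/m)^{-2}\{\chi+\|\eta-t\sqrt L\,e(t)\|^2\},
$$
where $C_N$ does not depend on $t$ and $\chi\sim\chi^2_{2m-2}$. Let $\tilde Q(t)=\{Q(t)-C_N-\chi\}/L$. Then $\tilde Q(0)=\rho_0^2\|\eta\|^2+o_p(1)$.

Let $U_\perp$ be the coordinate of $U$ orthogonal to $\eta$. It is standard normal and independent of $\eta$. Keeping only this direction in the last norm gives
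$$
\tilde Q(t)\ge t^2(U_\perp^2-4)+o_p(1)
$$
uniformly in $t$. Therefore
$$
\liminf P(|\hat\rho|<|\rho_0|/2)\ge P(U_\perp^2>4+4\|\eta\|^2)>0.\qquad\square
$$

### A.6 Proof of Theorem 3

**Local curvature.** Define
$$
A_k(t)=\sum_{i\in\mathcal I}\{\mathbb 1(i\in\mathcal S_k)-K^{-1}\}J_i(t)^\top J_i(t).
$$
The assignments are independent, so $\sum_kE\|A_k(t)\|_F^2=O(N)$ uniformly in $t$. The same holds for $\dot A_k(t)$. Integrating in $t$ gives $\max_k\sup_t\|A_k(t)\|=O_p(\sqrt N)=o_p(N/K)$. By Proposition 1, the local versions $\Gamma_k(t)$ of $\Gamma(t)$ satisfy $\max_k\sup_t\|\Gamma_k(t)^{-1}\|=O_p(K/N)$.

**Local scores.** For vectors $\psi_i$ independent of the assignment,
$$
E\sum_k\Big\|\sum_{i\in\mathcal S_k}\psi_i\Big\|^2\le K^{-1}E\Big\|\sum_i\psi_i\Big\|^2+\sum_iE\|\psi_i\|^2.
$$
For $\psi_i=\omega_iu_iJ_i^\top$, the right side is at most $C(1+N^{1/3}/K)N$. For $\psi_i=\omega_iu_i\dot J_i(s)^\top$, it is at most $C(1+N^{1/3}/K)h(s)^2$. Integrating in $s$, the local versions of $\Psi(t)$ satisfy
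$$
\max_k\sup_t\|\Psi_k(t)\|^2=O_p\{(N+N^{4/3}/K)\log^2N\}.
$$
Applying (2.4) on each worker yields
$$
\delta_{\max}^2:=\max_k\|\hat\theta_k-\theta_0\|^2=O_p\{(K^2N^{-1}+KN^{-2/3})\log^2N\}.
$$
For $\alpha<3/8$, all local minimizers are thus interior with probability tending to one.

**Aggregation.** On a small fixed neighborhood of $\theta_0$, (A.2) gives $\sum_i\sup_\theta\|\nabla^3F_i^2\|=O_p(N)$. By (2.4), $\nabla Q(\theta_0)=-2\Psi$. Since $\dot\Psi(\rho_0)=O_p(N^{2/3})$, we also have $\nabla^2Q(\theta_0)=2\Gamma+o_p(N)$. Taylor expansion at each $\hat\theta_k$ gives
$$
\sum_k\nabla^2Q_k(\hat\theta_k)(\hat\theta_k-\theta_0)=2\Psi+O_p(N\delta_{\max}^2),\qquad
\sum_k\nabla^2Q_k(\hat\theta_k)=2\Gamma+o_p(N).
$$
Hence $\hat\theta^w=\hat\theta+o_p(r_N)+O_p(\delta_{\max}^2)$. Expanding $\nabla Q$ at $\hat\theta^w$ in the same way gives $\hat\theta^{(2)}=\hat\theta+o_p(r_N)+O_p(\delta_{\max}^4)$. The last terms are $o_p(N^{-1/2})$ for $\alpha<1/6$ and $\alpha<3/8$, respectively. $\square$

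### A.7 Proof of Theorem 4

Put $\tilde V=(Wy,X)$. The first columns of $J$, $V$ and $\tilde V$ are affine in $\mathcal E$, with coefficient matrices
$$
Z,\qquad B=SD\Omega Z=SPS^{-1},\qquad G=WS^{-1}.
$$
Each of $J$, $V$ and $\tilde V$ has expected squared Frobenius norm $O(N)$.

**Step 1: conditioning on influential nodes.** We construct a nonrandom set $\mathcal H$ with two properties:

1. Deleting the columns in $\mathcal H$ leaves $Z$, $B$ and $G$ with spectral norm $o(\sqrt N)$.
2. $E\|V_{\mathcal H}\|_F^2+E\|\tilde V_{\mathcal H}\|_F^2=o(N)$.

If $\rho_0=0$, the empty set works because $\|W\|=o(\sqrt N)$.

Otherwise, let $M$ be any of the three matrices, and let $s_k$ be its absolute row sums. By (A.3), these are at most $C\ell_k$, $C\mu_k$ and $C$, respectively, so $\sum_ks_k^2=O(N)$. Place $j$ in $\mathcal H$ if $\sum_ks_k|M_{kj}|>N^{3/4}$ for one of the three matrices. Then $|\mathcal H|=O(N^{1/4})$. For $z$ supported outside $\mathcal H$,
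$$
\|Mz\|^2\le\sum_jz_j^2\sum_ks_k|M_{kj}|\le N^{3/4}\|z\|^2.
$$
This is property 1. Property 2 follows from (A.5), since $|\mathcal H|\max_k\mu_k^2=O(N^{11/12})$.

Let $E^*$ denote expectation given $\mathcal E_{\mathcal H}$. By property 1 and the Gaussian Poincaré inequality, each of $\Gamma$, $V^\top V$ and $V^\top\tilde V$ is within $o_p(N)$ of its conditional mean.

**Step 2: the conditional covariance.** Define
$$
\Psi^*=\sum_{k\notin\mathcal H}(V_k^\top\varepsilon_k-\sigma^2B_{kk}e_1),
$$
and define $\tilde\Psi^*$ in the same way from $\tilde V$ and $G$. Both are conditionally centered. Since $\operatorname{tr}B=0$, property 2 and (A.4) give $\Psi=\Psi^*+o_p(\sqrt N)$.

For normal noise and affine vectors $f_1,f_2$ with coefficient matrices $M_1,M_2$,
$$
\operatorname{cov}(\mathcal E^\top f_1,\mathcal E^\top f_2)=\sigma^2E(f_1^\top f_2)+\sigma^4\operatorname{tr}(M_1M_2).
$$
We apply this conditionally. By property 2 and Cauchy–Schwarz, restoring the indices in $\mathcal H$ changes each term by $o_p(N)$. Thus $\operatorname{cov}^*(\tilde\Psi^*)=O_p(N)$, and
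$$
\begin{aligned}
\Sigma^*:=\operatorname{cov}^*(\Psi^*)&=\sigma^2V^\top V+\sigma^4\operatorname{tr}(P^2)e_1e_1^\top+o_p(N),\\
\operatorname{cov}^*(\Psi^*,\tilde\Psi^*)&=\sigma^2V^\top\tilde V+\sigma^4\operatorname{tr}(PG)e_1e_1^\top+o_p(N).
\end{aligned}
$$

**Step 3: nondegeneracy and normality.** By (2.3), $J=DS^\top\tilde V+R\mathcal Ee_1^\top$, where
$$
R=DW^\top+2\rho_0\Delta D^2S^\top,\qquad\|R\|=o(\sqrt N).
$$
Hence $V^\top\tilde V=\Gamma-J^\top\Omega R\mathcal Ee_1^\top$. The zero diagonal of $H$ gives $\operatorname{tr}(R^\top\Omega Z)=\operatorname{tr}(PG)$. By (A.4),
$$
J^\top\Omega R\mathcal E=\sigma^2\operatorname{tr}(PG)e_1+o_p(N).
$$
The two trace terms cancel, leaving $\operatorname{cov}^*(\Psi^*,\tilde\Psi^*)=\sigma^2\Gamma+o_p(N)$. The Cauchy–Schwarz inequality and Proposition 1 then give $N/\lambda_{\min}(\Sigma^*)=O_p(1)$.

Let $z$ be any unit vector determined by $\mathcal E_{\mathcal H}$. Conditionally, $z^\top\Psi^*$ is a Gaussian linear-quadratic form whose matrix has norm $o(\sqrt N)$. Diagonalizing it shows that its cumulant of order $j\ge3$ is $o(N^{(j-2)/2})$ times its variance. Its standardized conditional law therefore converges to $N(0,1)$ in probability. Taking $z$ proportional to $(E^*\Gamma)^{-1}x$ and using Theorem 1 proves the claim with $E^*\Gamma$ and $\Sigma^*$ in place of $\hat\Gamma$ and $\hat\Sigma$.

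**Step 4: substituting estimates.** We have $\hat\sigma^2\to_p\sigma^2$ and $\hat J=J(\hat\rho)+\dot J(\hat\rho)\hat\delta e_1^\top$. Also $\|P\|_F=O(\sqrt N)$. It suffices to show that
$$
\|\hat J-J\|_F+\|\hat V-V\|_F+\|P(\hat\rho)-P\|_F=o_p(\sqrt N).
$$
If $\rho_0\ne0$, use (A.2) and the bounds on $D_i(t)$ preceding it. The $i$th rows of the three differences are at most $\|\hat\delta\|$ times variables with $L^4$ norms $C\ell_i$, $C\mu_i$ and $C\ell_i$. The sum is therefore $O_p(\|\hat\delta\|\sqrt N)$.

If $\rho_0=0$, use $\sup_t\|\dot J_i(t)\|\le\sqrt{d_i}\|\xi_i\|+\|\zeta_i\|$. This gives $\sup_t\|\dot J(t)\|_F=o_p(N)$, which handles the first difference. The other two follow from $|\hat\rho|\|W\|+\hat\rho^2\max_id_i=o_p(1)$ and $\|W^\top W\|_F\le\|W\|\sqrt N$. $\square$

## REFERENCES

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24, 179–195.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics* 35, 1931–1946.

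Hayes, A. and K. Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Huang, D., W. Lan, H. H. Zhang, and H. Wang (2019). Least squares estimation of spatial autoregressive models for large-scale social networks. *Electronic Journal of Statistics* 13, 1135–1165.

Jiang, W., Y. Wang, Z. Wu, and X. Xu (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899–1925.

Lee, L.-F., C. Yang, and J. Yu (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. *Journal of Business & Economic Statistics* 41, 550–562.

Li, W. and R. Lunde (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

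Liang, X. and T. Zou (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.

Olejnik, J. and A. Olejnik (2020). QML estimation with non-summable weight matrices. *Journal of Geographical Systems* 22, 469–495.

Pesaran, M. H. and C. F. Yang (2021). Estimation and inference in spatial models with dominant units. *Journal of Econometrics* 221, 591–615.

Ren, Y., Z. Li, X. Zhu, Y. Gao, and H. Wang (2024). Distributed estimation and inference for spatial autoregression model with large scale networks. *Journal of Econometrics* 238; arXiv:2210.16634.

Zhu, X., D. Huang, R. Pan, and H. Wang (2020). Multivariate spatial autoregressive model for large scale social networks. *Journal of Econometrics* 215, 591–606.
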